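# ON THE NUMBER OF SOLUTIONS OF THE VON KÁRMÁN EQUATIONS. THE CASE OF AN ELASTICALLY SUPPORTED CONVEX PLATE UNDER A LARGE PERPENDICULAR LOAD

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a convex plate whose edge is smooth, has positive curvature and rests everywhere on springs. The plate carries a perpendicular load $\lambda v$ and no edge forces in its plane. Suppose that, for the plate regarded as a rigid body, the edge reaction has no zero and no straight cut separates a part which is in equilibrium by itself. We prove that the number of solutions of the von Kármán equations then tends to infinity as $\lambda\to\infty$, and we find the asymptotic energies of the solutions obtained. No symmetry is required.

Both conditions hold for uniform pressure on a centrally symmetric plate with uniform springs. The second is generic among the square integrable loads satisfying the first. In the dual of the energy space, the number of solutions tends to infinity for a residual set of loads.

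In the last part we compare two optimal control problems whose cost is the deviation of the plate from a plane. If the admissible set contains a load satisfying both conditions, excludes zero and is scaled by $\lambda$, then the best-case and the worst-case optimal values have different orders of magnitude.

*Key words:* von Kármán equations, multiple solutions, developable surfaces, Morse theory, optimal control.

*AMS Subject classification:* 74K20, 74G35, 58E05, 49J20.

## 1. FORMULATION OF THE PROBLEM AND OF THE MAIN RESULTS

Throughout the paper, $\Omega\subset\mathbb R^2$ is a bounded convex domain whose boundary $\Gamma$ is of class $C^\infty$ and has curvature $\varkappa>0$. The stiffness of the support is a function $k\in C^\infty(\Gamma)$, $k>0$. A *load* is a pair $(v,q)\in L^2(\Omega)\times C^\infty(\Gamma)$. The main case is $q=0$, and we then call $v$ itself the load.

**Problem I.** *For $\lambda>0$, find $y,\Phi$ satisfying*

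$$\Delta^2y=[\Phi,y]+\lambda v,\qquad \Delta^2\Phi=-[y,y]\quad\text{in }\Omega,$$

$$M(y)=0,\qquad T(y)+ky=\lambda q,\qquad \Phi=\Phi_n=0\quad\text{on }\Gamma .$$

Here $[u,w]=u_{11}w_{22}+u_{22}w_{11}-2u_{12}w_{12}$, and $M,T$ are the operators of the edge moment and shear force. For $q=0$ this is the state problem of Bock, Hlaváček and Lovíšek [3] with $\Gamma=\Gamma_3$, $k_{31}=0$, $k_{32}=k$ and $\varphi_0=\varphi_1=0$.

We use the weak formulation of [3], [7]. Let $\mu\in[0,\frac12)$ be the Poisson constant and $|\cdot|_0$ the norm of $L^2(\Omega)$. The space $V=H^2(\Omega)$ carries the scalar product $((\cdot,\cdot))$ of the equivalent norm

$$\|w\|^2=A(w,w)+\int_\Gamma kw^2\,d\Gamma,\qquad A(w,w)=\int_\Omega\big(|D^2w|^2+2\mu\det D^2w\big)\,dx .$$

On $H_0^2(\Omega)$ we use $((u,w))_0=\int_\Omega\Delta u\,\Delta w\,dx$ and its norm $\|\cdot\|_0$. Define $C_2(y,w)\in H_0^2(\Omega)$, $C(y)\in V$ and $f\in V$ by

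$$((C_2(y,w),\psi))_0=\int_\Omega[y,w]\psi\,dx,\qquad ((C(y),\varphi))=((C_2(y,y),C_2(y,\varphi)))_0,$$

$$((f,\varphi))=\int_\Omega v\varphi\,dx+\int_\Gamma q\varphi\,d\Gamma$$

for all $\psi\in H_0^2(\Omega)$, $\varphi\in V$. With $\Phi=-C_2(y,y)$, Problem I becomes

$$y+C(y)=\lambda f. \tag{1.1}$$

This equation makes sense for every $f\in V$. We denote the number of its solutions, possibly infinite, by $N(\lambda f)$. The solutions are the critical points of

$$E_\lambda(y)=\tfrac12\|y\|^2+\tfrac14\|C_2(y,y)\|_0^2-\lambda((f,y)).$$

The maps $y\mapsto C_2(y,y)$ and $C$ carry weakly convergent sequences to strongly convergent ones, and $((C(y),y))\ge0$ (see [3], [7]). Hence $I+C$ is proper and $E_\lambda$ satisfies the Palais–Smale condition. The operator $C'(y)$ is compact and selfadjoint. We write $\operatorname{ind}y$ for the number of negative eigenvalues of $I+C'(y)$, counted with multiplicity, and $\operatorname{nul}y$ for the dimension of its kernel.

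Let $p$ be the orthogonal projection of $f$ onto the affine functions. It is the displacement of a rigid plate under the given load. We put

$$r=kp-q\quad\text{on }\Gamma,\qquad \ell(w)=((f-p,w))=\int_\Omega vw\,dx-\int_\Gamma rw\,d\Gamma . \tag{1.2}$$

Thus $\ell$ is a signed measure which annihilates the affine functions. Our two conditions involve only the statics of the rigid plate.

**(H1)** *The function $r$ has no zero on $\Gamma$.*

**(H2)** *For every half-plane $H$ whose boundary meets $\Omega$ there is an affine function $\pi$ with*

$$\int_{\Omega\cap H}v\pi\,dx\ne\int_{\Gamma\cap H}r\pi\,d\Gamma .$$

For $q=0$, condition (H1) says that the rigid plate compresses all the springs or stretches all of them.

**Theorem 1.1.** *Let the load satisfy* (H1), (H2), *and put*

$$\Theta=\int_\Gamma (r^2\varkappa^3)^{1/7}\,d\Gamma .$$

*There are an integer $n_0$ and numbers $\lambda_n$, $n\ge n_0$, such that for $n\ge n_0$ and $\lambda\ge\lambda_n$ equation* (1.1) *has a solution $y=y_{n,\lambda}$ with*

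$$\lambda^{-2}E_\lambda(y)=-\tfrac12\|p\|^2-\frac{\Theta^7}{8064\,n^6}+o(n^{-7}), \tag{1.3}$$

$$\operatorname{ind}y\le 2n-3\le\operatorname{ind}y+\operatorname{nul}y,\qquad \|\lambda^{-1}y-p\|=O(n^{-3}). \tag{1.4}$$

*The remainders refer to $n\to\infty$ and are uniform in $\lambda\ge\lambda_n$. Solutions with different $n$ are different. In particular,*

$$\lim_{\lambda\to\infty}N(\lambda f)=\infty . \tag{1.5}$$

**Theorem 1.2.** (i) *If $\Omega$ is centrally symmetric and $k$ is constant, then the uniform pressure $v=1$ satisfies* (H1), (H2).

(ii) *The loads $v\in L^2(\Omega)$ satisfying* (H1) *form a nonempty open cone, and* (H2) *holds on an open dense subset of this cone.*

(iii) *Relation* (1.5) *holds for all $f$ in a dense $G_\delta$ subset of $V$.*

**Remark 1.1.** The control theory of [3] allows for several states belonging to one large load, but does not decide whether they occur. Multiple solutions caused by edge thrust are classical; see [2], [11], and [6] for partly free edges. For perpendicular loads, the closest result known to us is that of Morozov [14], who found a non-symmetric solution for a symmetrically loaded circular plate. We know of no earlier result of type (1.5) for a plate without symmetry.

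Our proof needs the whole edge to be elastically supported and does not cover clamped plates. It gives no estimate of $\lambda_n$.

The substitution $y=\lambda(p+w)$ gives $\lambda^{-2}E_\lambda(y)=-\frac12\|p\|^2+e_\lambda(w)$, where

$$e_\lambda(w)=e(w)+\tfrac14\lambda^2\|C_2(w,w)\|_0^2,\qquad e(w)=\tfrac12\|w\|^2-\ell(w). \tag{1.6}$$

So $e_\lambda$ is a penalization of $e$ on the weakly sequentially closed cone

$$\mathcal D=\{w\in V\mid C_2(w,w)=0\}=\{w\in V\mid \det D^2w=0\text{ a.e.}\}.$$

We shall find a saddle structure of $e$ on $\mathcal D$ around deflections consisting of a flat inscribed $n$-gon and $n$ bent flaps. The energy can be lowered by making the sides unequal, or by bending the polygon along non-crossing diagonals. The latter possibilities form a sphere, and this produces a homology class which survives the penalization.

**Remark 1.2.** The constrained problem on $\mathcal D$ belongs to the hierarchy of plate theories of [5]. The idea of carrying critical values from a variational limit back to the approximating functionals is taken from Jerrard and Sternberg [9]. As there, we locate the critical values but not the critical points: we do not assert that $y_{n,\lambda}$ looks like a polygon with flaps. Our boundary parameter imitates Lazutkin's parameter for convex billiards [12]. The odd-dimensional spheres found in [1] for a different complex on the circle served as a guide.

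## 2. DEVELOPABLE DEFLECTIONS

In Sections 2–4 the load is fixed and satisfies (H1), (H2). The symbols $\lesssim$ and $O$ involve constants depending only on the plate and the load.

Let $\gamma:\mathbb R/\Theta\mathbb Z\to\Gamma$ be the counterclockwise parametrization with $|\gamma'|=(r^2\varkappa^3)^{-1/7}$. The *chord* $c=(a,b)=(b,a)$ is the open segment joining $\gamma(a)\neq\gamma(b)$. Chords are topologized by their ends. We denote by $L$ the length of $c$ and by $\nu$ a unit normal to it. The *span* $s$ of $c$ is the distance of $a$ and $b$ in $\mathbb R/\Theta\mathbb Z$. The *cap* $K_c$ is the part of $\Omega$ between $c$ and the arc realizing this distance. We put

$$\alpha(a,b)=\det\big(\gamma'(a),\gamma(b)-\gamma(a)\big)>0 .$$

Both $\alpha$ and $L^2$ are comparable with $s^2$.

Let $d_c$ be one half of the distance from the line containing $c$. Up to an affine function, $d_c$ equals this distance on one side of the line and zero on the other. The bending moment of the rigid plate across $c$ and its mean value are

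$$m(c)=\ell(d_c),\qquad \bar m(c)=m(c)/L .$$

**Lemma 2.1.** (i) *There is a continuous matrix field $R$ on $\bar\Omega$ such that $\ell(w)=\int_\Omega R:D^2w\,dx$ for $w\in V$, and $\bar m(c)$ is the mean of $R\nu\cdot\nu$ over $c$. In particular, $\bar m$ is bounded.*

(ii) *The function $m$ is of class $C^1$, and* (H2) *is equivalent to $|m|+|\nabla m|>0$.*

(iii) *For chords of small span,*

$$\bar m^2\,\alpha(a,b)=\frac{s^6}{288}\Big(1+\chi(a,b)+O\big(s^2+s^{1/2}\|v\|_{L^2(K_c)}\big)\Big), \tag{2.1}$$

*where $\chi$ is smooth and $\chi(a,b)=-\chi(b,a)=O(s)$.*

**Proof.** (i) Since $\ell(1)=0$, the Neumann problem gives $u\in H^2(\Omega)$ with $\ell(\varphi)=\int\nabla u\cdot\nabla\varphi$ on $H^1(\Omega)$. Since $\int\partial_iu=\ell(x_i)=0$, there are $u^i\in H^3(\Omega)$ with $\int\nabla u^i\cdot\nabla\varphi=\int\varphi\,\partial_iu$ on $H^1(\Omega)$. Take $R_{ij}=\partial_ju^i$. The Hessian of $d_c$ is $\nu\otimes\nu$ times the length measure on $c$, so the formula for $\bar m$ follows by mollifying $d_c$.

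(ii) Write $m=\ell((x\cdot\nu-\varrho)_+)$. The angle of $\nu$ and the number $\varrho$ are smooth local coordinates on the set of chords. The measure $\ell$ gives no mass to lines, so $m$ has continuous partial derivatives. They equal $\ell(1_H\,x\cdot\nu^\perp)$ and $-\ell(1_H)$, where $H=\{x\cdot\nu>\varrho\}$. They vanish together with $m$ exactly when (H2) fails for $H$.

(iii) We have $m=-m_0+m_v$, where $m_0$ and $m_v$ are the moments of $r$ on the arc and of $v$ on $K_c$. The cap has height $O(s^2)$ and area $O(s^3)$, whence

$$|m_v|\lesssim s^{7/2}\|v\|_{L^2(K_c)}. \tag{2.2}$$

Further,

$$Lm_0=\int_a^b r\,|\gamma'(\tau)|\det\big(\gamma(\tau)-\gamma(a),\gamma(b)-\gamma(a)\big)\,d\tau .$$

By Taylor's formula, the quotients $Lm_0/(b-a)^4$, $L^2/(b-a)^2$ and $\alpha/(b-a)^2$ extend smoothly to $a=b$. Their values there are $r\varkappa|\gamma'|^4/12$, $|\gamma'|^2$ and $\varkappa|\gamma'|^3/2$.

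Therefore $288\,(m_0/L)^2\alpha/s^6$ is smooth and equals $r^2\varkappa^3|\gamma'|^7=1$ for $a=b$. Write it as $1+(b-a)\beta(a,b)$ with $\beta$ smooth, and put $\chi=\frac12(b-a)(\beta(a,b)+\beta(b,a))$. Since $|m_0|\gtrsim s^3$ by (H1), estimate (2.2) gives (2.1). Q.E.D.

A *monotone family* is a family of chords $c(t)=(a(t),b(t))$, with $t$ in a bounded interval and $a<b<a+\Theta$, such that $a$ is nonincreasing, $b$ is nondecreasing, and $b-a$ is affine and strictly increasing. The map

$$X(t,\sigma)=(1-\sigma)\gamma(a(t))+\sigma\gamma(b(t)),\qquad 0<\sigma<1,$$

is injective and Lipschitz. It is locally bi-Lipschitz, because the distance of $X(t',\sigma)$ from the line of $c(t)$ is locally comparable with $|t'-t|$. The modulus of its Jacobian is

$$J(t,\sigma)=(1-\sigma)\,\alpha(a,b)|a'|+\sigma\,\alpha(b,a)|b'| . \tag{2.3}$$

A *lamination* is a closed set $\Lambda$ of pairwise disjoint chords. Its union $S$ is closed in $\Omega$, and the chord through $x\in S$ depends continuously on $x$.

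**Lemma 2.2.** *Let $\Lambda$ be a lamination with union $S$. Let $\mathcal T$ be the set of those $\tau$ which are an end of exactly one chord $(\tau,\tau^*)\in\Lambda$.*

(i) *For every Borel function $\varphi\ge0$,*

$$\int_S\varphi\,dx=\int_{\mathcal T}\alpha(\tau,\tau^*)\int_0^1\varphi\big((1-\sigma)\gamma(\tau)+\sigma\gamma(\tau^*)\big)(1-\sigma)\,d\sigma\,d\tau . \tag{2.4}$$

(ii) *Let $w\in V\cap C^1(\Omega)$ have a constant gradient on each chord of $\Lambda$. Then $D^2w=h\,\nu\otimes\nu$ a.e. on $S$, where $h=\Delta w$. Moreover, $\int_S\varphi h\,dx=0$ for every bounded Borel function $\varphi$ with zero mean on each chord of $\Lambda$.*

**Proof.** Fix a countable dense set of boundary points. The chords of $\Lambda$ which strictly separate two given points of this set are nested. Parametrize them by $t=b-a$, and extend $a,b$ to an interval by continuity and linear interpolation. This gives a monotone family. Hence $\Lambda$ is a countable disjoint union of pieces $\{c(t)\mid t\in I\}$ of monotone families, with $I$ Borel.

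(i) On each piece, change variables by $X$. Then substitute $\tau=a(t)$ and $\tau=b(t)$ in the two terms of (2.3). Adding up, we obtain (2.4), except that the right-hand side contains a sum over all chords ending at $\tau$.

It remains to see that only countably many $\tau$ are ends of two chords. Two such chords cut $\Gamma$ into three arcs. Choose points $\tau_1,\tau_2,\tau_3$ of the dense set in these arcs, in cyclic order starting from $\tau$. Suppose that another point $\tilde\tau$ has the same triple, say with the cyclic order $\tau_3,\tau,\tilde\tau,\tau_1$. Then the chord from $\tau$ ending between $\tau_1,\tau_2$ crosses the chord from $\tilde\tau$ ending between $\tau_2,\tau_3$, which is impossible. So the triple determines $\tau$.

(ii) Consider one piece. The map $P=\nabla w\circ X$ belongs to $H^1_{\rm loc}$ and does not depend on $\sigma$ for $t\in I$. Thus $\partial_\sigma P=0$ a.e. on $I\times(0,1)$. As $D^2w$ is symmetric, it has the stated form.

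Absolutely continuous functions which agree on $I$ have equal derivatives a.e. on $I$. Hence $\partial_tP=\pm hJL^{-1}\nu$ is essentially independent of $\sigma$ on $I\times(0,1)$, and so is $hJ$. Integrating $\varphi hJ$ first in $\sigma$, we obtain zero. Q.E.D.

We need the following result of Pakzad [15], which extends work of Kirchheim [10]; see also [8], Theorem 2.

**Theorem 2.1.** *If $w\in\mathcal D$, then $w\in C^1(\Omega)$. For every $x\in\Omega$, the gradient $\nabla w$ is constant either in a neighbourhood of $x$ or on a chord through $x$.*

Let $S_0$ be the set of points near which $\nabla w$ is not constant. We recall why the chords through these points do not cross. The restriction of $\nabla w$ to $S_0$ cannot be constant near a point $x\in S_0$, since then $D^2w=0$ a.e. near $x$. Therefore the chord $c_x$ of constancy through $x$ is unique: if there were two, every chord passing near $x$ would meet one of them. By uniqueness, $c_x$ depends continuously on $x\in S_0$. If $c_x$ crossed another chord of constancy, so would $c_{x'}$ for all $x'\in S_0$ near $x$, and we would reach the same contradiction.

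Thus Lemma 2.2 applies to the closure of $\{c_x\mid x\in S_0\}$.

**Definition 2.1.** *For $w\in\mathcal D$, the lamination $\Lambda(w)$ is the support of the image of the measure $h^2dx$ under the map $x\mapsto c_x$. Its union is denoted by $S(w)$.*

We have $D^2w=0$ a.e. outside $S(w)$. At almost every point where $h\ne0$, the chord $c_x$ has the direction of $\ker D^2w(x)$.

**Lemma 2.3.** (i) *Let $w\in\mathcal D$, and let $\rho$ be a bounded Borel function on $S(w)$ with mean one on each chord of $\Lambda(w)$. Then*

$$e(w)\ge-\tfrac12\int_{S(w)}\bar m^2\rho^2\,dx .$$

(ii) *For every open set $O$ of chords, the set $\{w\in\mathcal D\mid\Lambda(w)\cap O=\emptyset\}$ is weakly sequentially closed in $V$.*

**Proof.** (i) The function $R\nu\cdot\nu-\bar m\rho$ has zero mean on each chord. By Lemma 2.2 (ii), $\ell(w)=\int_{S(w)}\bar m\rho h\,dx$. Also $\|w\|^2\ge\int h^2dx$, and it suffices to complete the square.

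(ii) Let $w_j$ belong to this set and $w_j\rightharpoonup w$. Then $w\in\mathcal D$. For a subsequence, $\Lambda(w_j)$ converges in the sense of Kuratowski to a closed set $\Lambda_\infty$ disjoint from $O$. This set is a lamination, since crossing is an open condition. Let $S_\infty$ be its union.

A compact subset of $\Omega\setminus S_\infty$ misses $S(w_j)$ for large $j$. Hence $D^2w=0$ outside $S_\infty$.

Let $\Pi_j(x)$ and $\Pi(x)$ be the orthogonal projections onto the direction of the chord of $\Lambda(w_j)$, respectively $\Lambda_\infty$, through $x$. Extend $\Pi$ continuously to $\Omega$. The chords meeting a compact set $K\subset\Omega$ form a compact set, so $\sup_{K\cap S(w_j)}|\Pi_j-\Pi|\to0$. From $D^2w_j\,\Pi_j=0$ we obtain $D^2w_j\,\Pi\to0$ in $L^2(K)$, and therefore $D^2w\,\Pi=0$.

Consequently $c_x\in\Lambda_\infty$ at almost every point where $h\neq0$. This gives $\Lambda(w)\subset\Lambda_\infty$. Q.E.D.

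**Lemma 2.4.** *For a monotone family with $\frac13\le|a'|/|b'|\le3$, put*

$$J_*(t)=\Big(\int_0^1\frac{d\sigma}{J(t,\sigma)}\Big)^{-1},\qquad w=\int\frac{\bar mJ_*}{L}\,d_{c(t)}\,dt,\qquad G=\tfrac12\int\bar m^2J_*\,dt . \tag{2.5}$$

*Then $w\in\mathcal D$. Its Hessian equals $h\,\nu\otimes\nu$ with $h=\bar mJ_*/J$ on the region swept by the family, and vanishes elsewhere. Moreover, $A(w,w)=\ell(w)=2G$, and $\sup_\Omega|w-\pi|\lesssim\int|h|\,dx$ for some affine $\pi$.*

We call $G$ the *gain* of the family.

**Proof.** The form of the Hessian follows from that of $D^2d_c$ by the change of variables $X$. The function $h$ is bounded, because $\bar m$ and $J_*/J$ are. Both $\int h^2dx$ and $\ell(w)$ equal $\int\bar m^2J_*\,dt$. For the last assertion, replace $d_c$ by the function equal to $2d_c$ on $K_c$ and to zero elsewhere. This function is $\lesssim L$, and $\int|\bar m|J_*\,dt=\int|h|\,dx$. Q.E.D.

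## 3. ENERGY ESTIMATES FOR INSCRIBED POLYGONS

Let $n$ be large, and put

$$\delta=\Theta/n,\qquad g=\delta^7/8064 .$$

In this section and the next, boundary positions and spans are measured in the unit $\delta$, unless stated otherwise. The boundary thus becomes $\mathbb R/n\mathbb Z$. Every $o(1)$ refers to $n\to\infty$ and is uniform in the remaining variables.

Let $K_i$ be the cap over the arc $[i-2,i+2]$, and put $\varepsilon_i=n^{-2}+n^{-1/2}\|v\|_{L^2(K_i)}$. For chords with ends in this arc, both $\chi^2$ and the remainder in (2.1) are $O(\varepsilon_i)$. The caps $K_i$ have bounded overlap and their total area tends to zero. Hence

$$\sum_{i=1}^n\varepsilon_i\le\frac1n+\Big(\sum_{i=1}^n\|v\|^2_{L^2(K_i)}\Big)^{1/2}=o(1). \tag{3.1}$$

For $i\ne j$, let $O_{i,j}$ be the open set of chords with one end in $(i-\frac14,i+\frac14)$ and the other in $(j-\frac14,j+\frac14)$. We define two subsets of $\mathcal D$:

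- $w\in Z$ if each chord of $\Lambda(w)$ has both ends in a single arc of the form $[i,i+1]$ or $[i-\frac14,i+\frac14]$;
- $w\in U$ if $\Lambda(w)$ meets $O_{i,i+1}$ for every $i$.

By Lemma 2.3 (ii), $Z$ is weakly sequentially closed.

**Lemma 3.1.** *We have $e\ge-(n+o(1))g$ on $Z$, and $e\ge-(n-\frac12+o(1))g$ on $Z\setminus U$.*

**Proof.** Let $w\in Z$. At the point $(1-\sigma)\gamma(a)+\sigma\gamma(b)$ of a chord of $\Lambda(w)$, put

$$\rho=1+\tfrac32\chi(a,b)(2\sigma-1).$$

This value does not depend on the order of the ends. The function $\rho$ has mean one on each chord, and

$$\int_0^1\rho^2(1-\sigma)\,d\sigma=\tfrac12\big(1-\chi(a,b)\big)+O(\chi^2).$$

The term $\chi$ therefore cancels against the one in (2.1). Let $s(\tau)$ be the span of the chord ending at $\tau$. Since $\delta^7/1152=7g$, Lemma 2.3 (i) and (2.4) give

$$e(w)\ge-g\sum_{i=1}^n\big(1+O(\varepsilon_i)\big)H_i,\qquad H_i=\int_{\mathcal T\cap(i,i+1)}7s(\tau)^6\,d\tau . \tag{3.2}$$

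Fix $i$. Let $u$ be the largest span of a chord of $\Lambda(w)$ with both ends in $[i,i+1]$, or $u=0$ if there is none. If $u\le\frac12$, then $s\le\frac12$ on $(i,i+1)$ and $H_i\le7/64$.

Let $u>\frac12$. Then $s\le u$ on $(i,i+1)$. For $0<t\le u$, choose a chord of least span among the chords of $\Lambda(w)$ with ends in $[i,i+1]$ and span at least $t$. A chord of $\Lambda(w)$ with an end inside its open arc is nested in it, and so has span less than $t$. Hence the set $\{\tau\in\mathcal T\cap(i,i+1)\mid s(\tau)\ge t\}$ has measure at most $1-t$. It follows that

$$H_i\le\int_0^u42\,t^5(1-t)\,dt=7u^6-6u^7\le1 .$$

If $\Lambda(w)$ misses $O_{i,i+1}$, then $u\le\frac34$, and in either case $H_i<\frac12$. Now use (3.1) and (3.2). Q.E.D.

We turn to the upper estimate. Let $\mathcal C$ be the set of nonnegative vectors $z=(z_{ij})$, indexed by the diagonals of a convex $n$-gon, whose support contains no two crossing diagonals. Put $|z|=\sum z_{ij}$.

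The sets of pairwise non-crossing diagonals are the faces of a simplicial sphere of dimension $n-4$ (Lee [13]). Hence there is a homeomorphism of $\mathcal C$ onto $\mathbb R^{n-3}$ which carries $|z|$ to the Euclidean norm.

Consider pairs $(\theta,z)$, where $z\in\mathcal C$ and $\theta=(\theta_i)_{i\in\mathbb Z}$ is a real sequence with $\theta_{i+n}=\theta_i+n$. Put $u_i=\theta_{i+1}-\theta_i$, and require

$$Q(\theta):=\sum_{i=1}^n(u_i-1)^2\le\frac1{100},\qquad |z|\le\frac1{100}. \tag{3.3}$$

These pairs form the product of a line and two closed balls, of dimensions $n-1$ and $n-3$. The coordinate on the line is the mean of $\theta_i-i$. Shifting all indices by one increases it by one.

Let $\mathcal M$ be the quotient by this shift. It is a compact connected topological manifold of dimension $2n-3$. Its boundary is the set where one of the inequalities (3.3) is an equality. We denote by $o\in\mathcal M$ the class of $\theta_i=i$, $z=0$.

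To each pair we assign a lamination. Put $\omega_i=\sum_jz_{ij}$. Divide the arc $[\theta_i-\frac12\omega_i,\theta_i+\frac12\omega_i]$ into consecutive arcs of lengths $z_{ij}$, in the order $j=i+n-2,\dots,i+2$. We use two kinds of monotone families.

The *$i$-th flap* consists of the chord $(\theta_i+\frac12\omega_i,\ \theta_{i+1}-\frac12\omega_{i+1})$ and of all chords of smaller span whose arcs have the same midpoint. Its largest span is

$$\tilde u_i=u_i-\tfrac12(\omega_i+\omega_{i+1})\in[0.89,\,1.1].$$

A diagonal with $z_{ij}>0$ has received two arcs $[a_0,a_0+z_{ij}]$ and $[b_0,b_0+z_{ij}]$. Its *corridor* consists of the chords

$$\big(a_0+z_{ij}\zeta(1-t),\ b_0+z_{ij}\zeta(t)\big),\qquad 0\le t\le1,\qquad \zeta(t)=t+\tfrac12t(1-t).$$

This set of chords does not depend on the order of the two arcs. We have $\frac12\le\zeta'\le\frac32$, and all spans in a corridor are at least $1.79$.

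By the chosen order of the arcs, no two chords of the flaps and corridors cross. Add the functions (2.5) of all flaps and corridors, and subtract from the sum its orthogonal projection onto the affine functions. The result $W(\theta,z)$ belongs to $\mathcal D$ and is unchanged by the shift of indices.

**Lemma 3.2.** *For large $n$, the map $W:\mathcal M\to V$ is continuous, $W^{-1}(Z)=\{o\}$, and*

$$e(W(\theta,z))\le-\big(n+12\,Q(\theta)+50|z|-o(1)\big)\,g . \tag{3.4}$$

*The lamination $\Lambda(W(\theta,z))$ consists of all chords of the flaps and of a nonempty subset of each corridor.*

**Proof.** Each summand (2.5) depends continuously on $(\theta,z)$ in the supremum norm, a corridor with $z_{ij}=0$ contributing zero. The quantity $\int|D^2w|^2=2G$ of each summand is also continuous. Together these facts give continuity in $V$.

*Flaps.* In the original unit, with the span as parameter, (2.1) and (2.3) give

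$$\bar m^2J=\frac{s^6}{576}\big(1+(1-2\sigma)\chi+O(\varepsilon_j)\big),\qquad\text{hence}\qquad \bar m^2J_*=\frac{s^6}{576}\big(1+O(\varepsilon_j)\big).$$

Here $j$ is an integer nearest to the midpoint of the flap, and each $j$ occurs at most twice. In particular, $\bar m\ne0$ on the flap, and its gain is $g\tilde u_i^7(1+O(\varepsilon_j))$.

For $0.9\le u\le1.1$ we have $u^7\ge1+7(u-1)+12(u-1)^2$ and $14u^6\le25$. Also $\sum(u_i-1)=0$ and $\sum(u_i-\tilde u_i)=2|z|$. By (3.1), the total gain of the flaps satisfies

$$G_{\rm f}\ge\big(n+12\,Q-25|z|-o(1)\big)g . \tag{3.5}$$

*Corridors.* By (2.1) there is $s_0>0$, independent of $n$, such that $\bar m^2\alpha\ge s^6/576$ for $s\le2s_0$, in the original unit. Suppose first that a corridor contains a chord of original span at most $s_0$. For large $n$ the preceding estimate holds on the whole corridor, so

$$G\ge\frac12\cdot\frac{\delta z_{ij}}2\cdot\frac{(1.79\,\delta)^6}{576}\ge100\,z_{ij}\,g .$$

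All other corridors lie in a fixed compact set of chords. Near this set $\nabla m$ is uniformly continuous, and $|m|+|\nabla m|\gtrsim1$ by (H2). Put $\omega=\delta z_{ij}$. Along the corridor,

$$m=m^0+\omega\big(m_a^0\,\zeta(1-t)+m_b^0\,\zeta(t)\big)+o(1)\,\omega .$$

Here $m^0,m^0_a,m^0_b$ are the value and the derivatives of $m$ at the chord $(a_0,b_0)$, taken in the original unit. The functions $1$, $\zeta(t)$, $\zeta(1-t)$ are linearly independent. Hence $\int_0^1m^2dt\gtrsim\omega^2$.

Since $J_*\gtrsim\omega$, we obtain $G\gtrsim\omega^3\gtrsim n^4z_{ij}^3\,g$. By Young's inequality, $G\ge(100z_{ij}-O(n^{-2}))g$.

In both cases $G>0$. There are at most $n-3$ corridors, so their total gain satisfies

$$G_{\rm c}\ge\big(100|z|-o(1)\big)g . \tag{3.6}$$

*Springs.* The flaps have total area $O(n^{-2})$ and the corridors $O(n^{-1})$. Among all functions differing from $W$ by an affine function, $W$ has the least spring energy. Lemma 2.4 and the Cauchy–Schwarz inequality thus give

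$$\int_\Gamma kW^2\,d\Gamma\lesssim n^{-2}G_{\rm f}+n^{-1}G_{\rm c}.$$

The Hessians of the summands have essentially disjoint supports. Therefore

$$e(W)\le-\big(1-O(n^{-2})\big)G_{\rm f}-\big(1-O(n^{-1})\big)G_{\rm c},$$

and (3.4) follows from (3.5), (3.6).

The description of $\Lambda(W)$ follows from Definition 2.1, since $\bar m\ne0$ on the flaps and each corridor has positive gain. In particular, $W(o)\in Z$.

Conversely, let $W(\theta,z)\in Z$. There is no corridor, so $z=0$. Each arc $[\theta_i,\theta_{i+1}]$ is longer than $\frac12$, and so lies in an arc $[j,j+1]$. As the $n$ lengths add up to $n$, all these inclusions are equalities. Hence $(\theta,z)$ represents $o$. Q.E.D.

## 4. EXISTENCE OF SOLUTIONS FOR LARGE LOADS

We prove a statement which also allows a small perturbation of the load. For $\xi\in V$, put

$$e_{\lambda,\xi}(w)=e_\lambda(w)-((\xi,w)).$$

A function $w$ is a critical point of $e_{\lambda,\xi}$ if and only if $y=\lambda(p+w)$ solves $y+C(y)=\lambda(f+\xi)$. The Hessian of $e_{\lambda,\xi}$ at $w$ is $I+C'(y)$.

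**Theorem 4.1.** *Let* (H1), (H2) *hold. There are $n_0$ and positive numbers $\eta_n,\lambda_n,\varrho_n$ for $n\ge n_0$, with $\eta_n\to0$, which have the following property. If $\lambda\ge\lambda_n$ and $\|\xi\|<\varrho_n$, then $e_{\lambda,\xi}$ has a critical point $w$ such that*

$$-(n+\eta_n)g\le e_{\lambda,\xi}(w)\le-(n-\eta_n)g, \tag{4.1}$$

*and $y=\lambda(p+w)$ satisfies $\operatorname{ind}y\le2n-3\le\operatorname{ind}y+\operatorname{nul}y$.*

**Proof.** Denote the two bounds in (4.1) by $e_-<e_+$. By Lemmas 3.1 and 3.2, we can choose $\eta_n\to0$ so that, for large $n$, we have $e_+<0$ and

$$\max_{\partial\mathcal M}e\circ W<e_-<\inf_Ze,\qquad \max_{\mathcal M}e\circ W<e_+<\inf_{Z\setminus U}e . \tag{4.2}$$

We fix such an $n$.

Let $B$ be the closed ball in $V$ with centre $0$ and radius $2\|f-p\|+2$. It contains $\{e\le0\}$, and also $\{e_{\lambda,\xi}\le0\}$ whenever $\|\xi\|\le1$. In the metric of $L^2(\Omega)$ the ball $B$ is compact, and convergence in it is weak convergence in $V$.

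*Step 1. Equations for $Z$.* For an open set $O$ of chords and $w\in B$, let $D(O;w)$ be the $L^2$-distance from $w$ to the set

$$\{w'\in\mathcal D\cap B\mid\Lambda(w')\cap O=\emptyset\},$$

which contains $0$. This distance is continuous in $w$. By Lemma 2.3 (ii), for $w\in\mathcal D\cap B$ it is positive exactly when $\Lambda(w)$ meets $O$.

Let $O_i^+$ consist of the chords of $O_{i-1,i}$ with an end in $(i,i+\frac14)$. Let $O_i^-$ consist of the chords of $O_{i,i+1}$ with an end in $(i-\frac14,i)$. For vertices $i$ and diagonals $ij$, define on $\mathcal D\cap B$

$$F_i(w)=D(O_i^+;w)-D(O_i^-;w),\qquad F_{ij}(w)=D(O_{i,j};w).$$

Every chord of $O_i^+$ crosses every chord of $O_i^-$, so at most one of the two terms of $F_i$ is nonzero. Likewise, $F_{ij}$ cannot be positive for two crossing diagonals. We obtain a continuous map

$$F:\mathcal D\cap B\to\mathbb R^n\times\mathcal C\cong\mathbb R^{2n-3},$$

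which vanishes on $Z\cap B$. We claim that

$$w\in U\cap B,\quad F(w)=0\quad\Longrightarrow\quad w\in Z. \tag{4.3}$$

Indeed, $F(w)=0$ implies that every chord of $\Lambda(w)\cap O_{i,i+1}$ has its ends in $[i,i+1]$. Choose one such chord $c_i$ for each $i$. The closed gap between the arcs of $c_{i-1}$ and $c_i$ lies in $(i-\frac14,i+\frac14)$.

A chord of $\Lambda(w)$ with an end inside the open arc of some $c_i$ is nested in $c_i$. Any other chord has both ends in the gaps. If these lie in the same gap or in adjacent gaps, the chord is of the kind allowed in $Z$. Non-adjacent gaps are excluded by $F_{ij}(w)=0$. This proves (4.3).

By the Tietze theorem, we extend $F$ to an $L^2$-continuous map $B\to\mathbb R^{2n-3}$.

*Step 2. Passage to finite $\lambda$.* Put $\psi(w)=\min_iD(O_{i,i+1};w)$. For $w\in\mathcal D\cap B$, we have $\psi(w)>0$ if and only if $w\in U$.

The set $\mathcal K=\{w\in Z\mid e(w)\le e_+\}$ is compact in $B$. By (4.2), it contains $W(o)$ and lies in $U$. Hence $\psi\ge2\psi_0$ on $\mathcal K$ for some $\psi_0>0$.

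For all sufficiently large $\lambda$ and sufficiently small $\|\xi\|$,

$$e_{\lambda,\xi}(w)\le e_+,\ \ F(w)=0,\ \ \psi(w)\ge\psi_0\quad\Longrightarrow\quad \psi(w)>\psi_0,\ \ e_{\lambda,\xi}(w)>e_- . \tag{4.4}$$

Otherwise there are counterexamples $w^j$ belonging to $\lambda^j\to\infty$ and $\xi^j\to0$, and we may assume that $w^j\to w$ in $B$. The penalty terms are bounded, so $w\in\mathcal D$. Moreover,

$$e(w)\le\liminf e_{\lambda^j,\xi^j}(w^j)\le e_+,\qquad F(w)=0,\qquad\psi(w)\ge\psi_0 .$$

By (4.3), $w\in\mathcal K$. Thus $\psi(w)\ge2\psi_0$, and $e(w)>e_-$ by (4.2). Both conclusions of (4.4) then hold for $w^j$ with large $j$, a contradiction. This determines $\lambda_n$ and $\varrho_n\le1$.

Let $Y_\pm=\{e_{\lambda,\xi}\le e_\pm\}$, with the topology of $V$. The penalty vanishes on the compact set $W(\mathcal M)$. After decreasing $\varrho_n$, we therefore obtain from (4.2) a map of pairs

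$$W:(\mathcal M,\partial\mathcal M)\to(Y_+,Y_-).$$

*Step 3. A nonzero homology class.* Put

$$Y_0=\{w\in Y_+\mid\psi(w)>\psi_0\},\qquad \Sigma=\{w\in Y_0\mid F(w)=0\}.$$

The set $Y_0$ is open in $Y_+$. By (4.4), $\Sigma$ is closed in $Y_+$ and disjoint from $Y_-$. By (4.3) and Lemma 3.2, $W^{-1}(\Sigma)=\{o\}$.

Let $H$ denote singular homology of degree $2n-3$ with coefficients in $\mathbb Z_2$. Using excision, we form the composition

$$H(\mathcal M,\partial\mathcal M)\xrightarrow{W_*}H(Y_+,Y_-)\to H(Y_+,Y_+\setminus\Sigma)\cong H(Y_0,Y_0\setminus\Sigma)\xrightarrow{F_*}H(\mathbb R^{2n-3},\mathbb R^{2n-3}\setminus\{0\}).$$

It sends the fundamental class to the local degree modulo 2 of $F\circ W$ at $o$.

Near $o$, the description of $\Lambda(W)$ in Lemma 3.2 shows that

$$F_{ij}>0\iff z_{ij}>0,\qquad F_i>0\iff\theta_i-\tfrac12\omega_i>i,\qquad F_i<0\iff\theta_i+\tfrac12\omega_i<i .$$

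Join $F\circ W$ by the linear homotopy to the chart $(\theta,z)\mapsto((\theta_i-i)_{i=1}^n,z)$. The homotopy stays in $\mathbb R^n\times\mathcal C$, because the two $\mathcal C$-components have the same support. At a zero of the homotopy we must have $z=0$. Then $F_i$ and $\theta_i-i$ have the same sign, so $\theta_i=i$.

The local degree is thus one, and consequently

$$H(Y_+,Y_-)\ne0. \tag{4.5}$$

*Step 4. The critical point.* The map $w\mapsto w+\lambda^2C(w)$ is smooth, proper and Fredholm of index zero. By the Sard–Smale theorem [16], for a dense set of $\xi$ the functional $e_{\lambda,\xi}$ has finitely many critical points, all nondegenerate.

For such a functional satisfying the Palais–Smale condition, the Morse inequalities [4] bound $\dim H(Y_+,Y_-)$ by the number of critical points of index $2n-3$ with values in $[e_-,e_+]$. By (4.5), there is at least one.

An arbitrary $\xi$ with $\|\xi\|<\varrho_n$ is a limit of such elements. By properness, a subsequence of the corresponding critical points converges in $V$ to a critical point satisfying (4.1). The Hessians converge in norm, which gives the two inequalities for the index. Q.E.D.

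**Proof of Theorem 1.1.** Take $\xi=0$. Since $ng=\Theta^7/(8064\,n^6)$, relation (1.3) follows from (1.6) and (4.1).

The centres of two consecutive intervals (4.1) are $(6+o(1))g$ apart, while their lengths are $o(1)g$. After increasing $n_0$, these intervals are pairwise disjoint. Hence the solutions are different, and $N(\lambda f)\ge j+1$ for $\lambda\ge\max(\lambda_{n_0},\dots,\lambda_{n_0+j})$.

Finally, a critical point of $e_\lambda$ satisfies $\|w\|^2+\lambda^2\|C_2(w,w)\|_0^2=\ell(w)$. Therefore

$$e_\lambda(w)=-\tfrac12\|w\|^2-\tfrac34\lambda^2\|C_2(w,w)\|_0^2,$$

and (4.1) gives $\|w\|^2\lesssim n^{-6}$. Q.E.D.

## 5. VERIFICATION OF THE CONDITIONS ON THE LOAD

**Proof of Theorem 1.2.** (i) By symmetry $p$ is constant, and $r=|\Omega|/|\Gamma|$. So (H1) holds.

Suppose that (H2) fails for a half-plane. Since $\ell$ annihilates affine functions, it also fails for the complementary half-plane. The length of the chords parallel to the cut is a concave function of their position. We may therefore choose the side on which this length does not increase with the distance $t$ from the cut.

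Consider the part of $\Omega$ beyond the distance $t$. Let $S(t)$ be its area, $l(t)$ the length of its arc, $L(t)$ the length of its base, and $\beta_1,\beta_2$ its angles at the base. Then $\beta_1+\beta_2\le\pi$, and

$$S'=-L,\qquad l'=-\frac1{\sin\beta_1}-\frac1{\sin\beta_2}.$$

This part lies in the strip between the tangent at the first end of the base and its parallel through the second end. The strip has width $L\sin\beta_1$. Measure a coordinate along this tangent, starting from the first end in the direction of the arc. Let $x^*$ be its maximum on the part. At the second end it equals $L\cos\beta_1$.

Comparing the part with a trapezoid, and the arc with its projection onto the tangent, we get

$$2S\le L\sin\beta_1\,(2x^*-L\cos\beta_1),\qquad l>2x^*-L\cos\beta_1 .$$

Hence $2S/\sin\beta_1<Ll$, and similarly $2S/\sin\beta_2<Ll$. The sum of these inequalities says that $(S/l)'<0$.

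The failure of (H2) for the constant function means that $S(0)=rl(0)$. Thus $S<rl$ for $t>0$, and the moment about the cut is $\int(S-rl)\,dt<0$. This contradicts the failure of (H2) for the affine function $t$.

(ii) The function $p$ depends linearly and continuously on $v$, and every affine function occurs. So (H1) defines a nonempty open cone.

For use in (iii), we allow any fixed $q\in C^\infty(\Gamma)$ in the rest of the argument. Let $(v,q)$ satisfy (H1). The proof of Lemma 2.1 does not use (H2). For short chords it gives $|m_0|\gtrsim L^3$ and $|m_v|\lesssim L^{7/2}$, uniformly in an $L^2$-neighbourhood of $v$. Hence there is $L_0>0$ such that $m\ne0$ on all chords with $L\le L_0$, for every load in this neighbourhood.

On the compact set of chords with $L\ge L_0$, the functions $m$ and $\nabla m$ depend continuously on $v$ in the supremum norm. By Lemma 2.1 (ii), condition (H2) is open.

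For density we may assume $v\in C^\infty(\bar\Omega)$, so that $m$ is smooth. Choose $\varphi\in C_0^\infty(\Omega)$, $\varphi\ge0$, whose integral $m_1(c)$ along $c$ is positive whenever $L\ge L_0$. The load $(v+\varepsilon\Delta\varphi,q)$ has the same $p$, and its moment is $m+\varepsilon m_1$. By Sard's theorem, there are arbitrarily small $\varepsilon$ such that $-\varepsilon$ is a regular value of $m/m_1$ on $\{m_1>0\}$. For these $\varepsilon$, condition (H2) holds.

(iii) Let $\mathcal O_j$ be the interior of the set of those $f\in V$ for which $N(\lambda f)\ge j$ for all large $\lambda$. By Theorem 4.1, applied to $j$ values of $n$, the set $\mathcal O_j$ contains every $f$ generated by a load satisfying (H1), (H2). We show that such $f$ are dense in $V$. Then $\bigcap_j\mathcal O_j$ is the required set.

The functionals given by $v\in C_0^\infty(\Omega)$ are dense in $V^*$, since no nonzero element of $V$ annihilates all of them. Take such a $v$ with its rigid displacement $p$, and put $q=kp-1$.

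Choose $\tilde v\in C_0^\infty(\Omega)$ whose functional is as close as we wish in $V^*$ to $\varphi\mapsto\int_\Gamma q\varphi\,d\Gamma$. By a small correction in a fixed three-dimensional subspace of $C_0^\infty(\Omega)$, we make the two functionals agree on affine functions.

The load $(v-\tilde v,q)$ is then close to $(v,0)$ in $V^*$. It has the same $p$, and so $r=1$. Thus it satisfies (H1), and the argument of (ii) provides (H2) after another small change. Q.E.D.

**Remark 5.1.** Part (iii) concerns the topology of $V$. We do not know whether (1.5) holds for a generic $v\in L^2(\Omega)$ whose reaction changes sign on $\Gamma$.

## 6. OPTIMAL CONTROL PROBLEMS WITH LARGE LOADS

Let $q=0$. Let $\mathcal U\subset L^2(\Omega)$ be nonempty, convex, closed and bounded, and put $U_{ad}=\lambda\,\mathcal U$. For a control $u$, let $\mathcal S(u)$ be the set of all states of the plate under the load $u$. We take the weakly continuous cost

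$$\mathcal J(y)=\min_{\pi\ \text{affine}}|y-\pi|_0^2 .$$

The two problems introduced in [3] take the following form.

**Optimal Control Problem $P_1$:** minimize $\mathcal J(y)$ over $u\in U_{ad}$, $y\in\mathcal S(u)$.

**Optimal Control Problem $P_2$:** minimize $\sup_{y\in\mathcal S(u)}\mathcal J(y)$ over $u\in U_{ad}$.

We denote the two infima by $J_1(\lambda)$ and $J_2(\lambda)$. The first is attained ([3], Theorem 2.1).

**Theorem 6.1.** *Let $0\notin\mathcal U$, and let $\mathcal U$ contain a load $v_*$ satisfying* (H1), (H2). *Then the following statements hold.*

(i) *$J_1(\lambda)=o(\lambda^2)$ as $\lambda\to\infty$, whereas $J_2(\lambda)\ge c_0\lambda^2$ with a constant $c_0>0$.*

(ii) *For large $\lambda$, no optimal state of $P_1$ is a global minimizer of the energy belonging to its control.*

(iii) *For an unbounded set of $\lambda$ there is $y\in\mathcal S(\lambda v_*)$ at which $I+C'(y)$ is not invertible.*

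**Proof.** Applying (1.4) to $v_*$, we get $\limsup_{\lambda\to\infty}\lambda^{-2}J_1(\lambda)=O(n^{-6})$ for every large $n$. Hence $J_1(\lambda)=o(\lambda^2)$.

For $v\in\mathcal U$, write $p_v,\ell_v,e_v$ for the objects in (1.2), (1.6). The measure $\ell_v$ is not zero, so its Fourier transform does not vanish identically. Thus a suitable small multiple of a function $\cos(\kappa\cdot x)$ or $\sin(\kappa\cdot x)$, $\kappa\in\mathbb R^2$, makes $e_v$ negative. Such functions belong to $\mathcal D$.

The map $v\mapsto e_v(w)$ is weakly continuous, and $\mathcal U$ is weakly compact. Therefore $\inf_{\mathcal D}e_v\le-c_1<0$ uniformly on $\mathcal U$.

The energy for the control $\lambda v$ has a global minimizer, by the direct method. Let $y=\lambda(p_v+w)$ be any such minimizer. By (1.6), $e_v(w)\le-c_1$. Hence $\|w\|$ is uniformly bounded and $\ell_v(w)\ge c_1$.

Let $\tilde w$ be $w$ minus its $L^2$-projection onto the affine functions. The trace and interpolation inequalities give, uniformly on $\mathcal U$,

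$$c_1\le\ell_v(\tilde w)\lesssim\|\tilde w\|_{H^1}\lesssim|\tilde w|_0^{1/2}\|\tilde w\|^{1/2}\lesssim|\tilde w|_0^{1/2}.$$

So $\mathcal J(y)=\lambda^2|\tilde w|_0^2\ge c_0\lambda^2$ for every energy minimizer and every admissible control. This proves (i) and (ii).

If (iii) were false, then properness and the implicit function theorem would make the number of elements of $\mathcal S(\lambda v_*)$ finite and locally constant for large $\lambda$. It would then be eventually constant, contrary to (1.5). Q.E.D.

**Remark 6.1.** An optimal couple $(y_0,u)$ of $P_1$ also solves the modified Problem $P_2'$ of [3], with $M_u=\{y_0\}$. By (i), the cost on $M_u$ can therefore be smaller than the worst-case value by an unbounded factor. This concerns the definition of $P_2'$; we make no such claim about the particular solutions constructed in [3] by penalization.

**Remark 6.2.** In [3], the nonvanishing of the Lagrange multiplier of the cost is derived from the invertibility of the linearized state operator, which is proved for small controls. Statement (iii) shows that this invertibility fails, at some state, for arbitrarily large multiples of every load satisfying (H1), (H2).

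### References

[1] *M. Adamaszek, H. Adams:* The Vietoris–Rips complexes of a circle. Pacific J. Math. 290 (2017), 1–40.

[2] *M. S. Berger, P. C. Fife:* Von Kármán's equations and the buckling of a thin elastic plate, II. Plate with general edge conditions. Comm. Pure Appl. Math. 21 (1968), 227–241.

[3] *I. Bock, I. Hlaváček, J. Lovíšek:* On the optimal control problem governed by the equations of von Kármán. III. The case of an arbitrary large perpendicular load. Aplikace mat. 32 (1987), 315–331.

[4] *K.-C. Chang:* Infinite dimensional Morse theory and multiple solution problems. Boston, Birkhäuser 1993.

[5] *G. Friesecke, R. D. James, S. Müller:* A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. Arch. Ration. Mech. Anal. 180 (2006), 183–236.

[6] *F. Gazzola, Y. Wang:* Modeling suspension bridges through the von Kármán quasilinear plate equations. arXiv:1410.7983.

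[7] *I. Hlaváček, J. Naumann:* Inhomogeneous boundary value problems for the von Kármán equations. I. Aplikace mat. 19 (1974), 253–269.

[8] *R. L. Jerrard, M. R. Pakzad:* Sobolev spaces of isometric immersions of arbitrary dimension and co-dimension. Ann. Mat. Pura Appl. 196 (2017), 687–716; arXiv:1405.4765.

[9] *R. L. Jerrard, P. Sternberg:* Critical points via Γ-convergence: general theory and applications. J. Eur. Math. Soc. 11 (2009), 705–753.

[10] *B. Kirchheim:* Geometry and rigidity of microstructures. Habilitation thesis, Leipzig 2001.

[11] *G. H. Knightly, D. Sather:* On nonuniqueness of solutions of the von Kármán equations. Arch. Ration. Mech. Anal. 36 (1970), 65–78.

[12] *V. F. Lazutkin:* The existence of caustics for a billiard problem in a convex domain. Math. USSR Izv. 7 (1973), 185–214.

[13] *C. W. Lee:* The associahedron and triangulations of the $n$-gon. European J. Combin. 10 (1989), 551–560.

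[14] *N. F. Morozov:* On the existence of a non-symmetric solution in the problem of large deflections of a circular plate with a symmetric load (in Russian). Izv. Vyssh. Uchebn. Zaved. Mat. 1961, no. 2, 126–129.

[15] *M. R. Pakzad:* On the Sobolev space of isometric immersions. J. Differential Geom. 66 (2004), 47–69.

[16] *S. Smale:* An infinite dimensional version of Sard's theorem. Amer. J. Math. 87 (1965), 861–866.
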